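# Optimal and Horizon-Free Learning of Safe Action Models for Stochastic Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many example trajectories are needed to learn a safe and approximately complete action model for a PPDDL domain with independent effects. For actions $A$, fluents $F$, and trajectories of expected length $L$, Juba and Stern (2022) proved that $O(|A|^2|F|^3L^2\epsilon^{-4}\log(|A||F|/\delta))$ trajectories suffice. We give a near-linear-time algorithm that attains their guarantee from

$$O\left(\left(\frac{p(1-p)\,k}{\epsilon^2}+\frac{|A||F|}{\epsilon}\right)\log\frac{k+2}{\delta}\right)$$

trajectories. Here $p$ is the success rate of the examples, and $k\le 2|A||F|$ is the number of effect probabilities other than 0 and 1. The algorithm knows neither quantity, and the bound does not depend on $L$ at all. A matching lower bound, logarithm included, holds for every learner of interval models. We also show that, given the goals of the training problems and an ordinary planner, the second term alone suffices to match the success rate of the examples in the real domain.

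## Introduction

A domain-independent planner is only as reliable as the action model it is given. In stochastic domains the model must assign a probability to every effect, and these probabilities usually have to be estimated from data. When experimenting in the world is dangerous, the only available data are trajectories that someone else has already executed.

Juba and Stern (2022) formalized this task for domains in the Probabilistic Planning Domain Description Language (PPDDL) (Younes and Littman 2004) whose effects are independent. Their algorithm, SAM+, outputs preconditions and an interval for each effect probability. With high probability, the result is

(i) *safe*: the permitted actions are applicable and the intervals contain the true probabilities, and

(ii) *approximately complete*: even against the worst probabilities in the intervals, a planner can come within $\epsilon$ of the success rate of the examples.

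Their sample bound has order $|A|^2|F|^3L^2\epsilon^{-4}\log(|A||F|/\delta)$. Later work on offline reinforcement learning (RL) removes polynomial dependence on the horizon for general model classes (Wang et al. 2024). For continuous classes such as ours, that approach retains a logarithm of the horizon, and it does not produce intervals.

We settle the sample complexity of this problem up to an absolute constant (Theorems 3 and 5). In the worst case it is $\Theta(|A||F|\epsilon^{-2}\log(|A||F|/\delta))$, even when the expected trajectory length is infinite. More precisely, only the $k$ truly random effects contribute to the $\epsilon^{-2}$ term and to the logarithm. For example, if each action has a bounded number of random effects, the $\epsilon^{-2}$ term does not involve $|F|$. Our algorithm adapts to $k$ while remaining safe on every domain.

The theorem of Juba and Stern has a second conclusion: the resulting policies actually solve new problems about as often as the examples did. We show that this conclusion is cheaper than the first. If the learner sees the training goals and may call a planner, then $O(|A||F|\epsilon^{-1}\log((k+2)/\delta))$ trajectories suffice (Theorem 4). This holds although there are $2^{|F|}$ states and the examples may come from arbitrary policies. The bound is optimal up to the logarithm, and it is unattainable without the goals (Theorem 6).

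## Background and Problem Definition

A *state* assigns a truth value to each fluent in $F$, and we identify it with its set of true literals. Each action $a\in A$ has a set of literals $\mathit{pre}(a)$, and is *applicable* in $s$ if $\mathit{pre}(a)\subseteq s$. A *factor* is a pair $i=(a,\ell)$ of an action and a literal, so there are $d=2|A||F|$ factors. An action model consists of preconditions and a probability $\theta_i$ for each factor.

Applying $a$ in $s$ performs one *trial* of each factor $(a,\ell)$ with $\ell\notin s$, in a fixed order. A trial of $i=(a,\ell)$ has outcome 1 with probability $\theta_i$, independently of the past. Outcome 1 makes $\ell$ true, and outcome 0 leaves its fluent unchanged. This is the *independent effects* assumption of Juba and Stern. Note that every outcome can be read from the states before and after the action.

We write $\theta^*$ for the real probabilities. A factor is *random* if $0<\theta_i^*<1$, and $k$ is the number of random factors.

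A *problem* $\Pi$ consists of a start state and a set of goal literals. At each step, a *policy* either chooses an action or stops. It may use randomness and the entire history, and it is *stationary* if it is a deterministic function of the current state. Executing a policy yields a *trajectory* $T$, which *succeeds* if one of its states contains the goal. We write $N_i(T)$ for the number of trials of $i$ in $T$, and $N_i(\mathcal T)$ for the total over a collection $\mathcal T$.

### Safe Planning Without an Action Model

A *demonstrator* draws a problem from a distribution $\mathcal D$ and executes a policy for it in the real domain. We assume only that it uses applicable actions and stops with probability one. Its overall success probability is $p$. The learner receives $m$ independent trajectories of the demonstrator.

**Definition 1 (Juba and Stern 2022).** *A* PPDDL-IP model *consists of preconditions and a closed interval $K_i\subseteq[0,1]$ for each factor. It is* safe *if every action it permits is really applicable and $\theta^*\in\prod_iK_i$. The* maximin success probability *of a problem is the maximum, over stationary policies that obey the model's preconditions, of the infimum of the success probability over $\theta\in\prod_iK_i$. The model is* $\epsilon$-complete *if the expectation of this value over $\mathcal D$ is at least $p-\epsilon$.*

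### SAM+ Learning

SAM+ makes $\ell$ a precondition of $a$ whenever $(a,\ell)$ has never been tried, following the deterministic SAM algorithm (Stern and Juba 2017). It builds the other intervals from Hoeffding's inequality, with a shorter interval for effects that were never seen. Its analysis makes all relevant intervals uniformly narrow and then adds their errors along a trajectory.

We will instead charge each trial a cost that reflects how well its factor is known. We then control the error through the total cost of a trajectory, whatever its length.

## BSAM: SAM Learning with Budgets

Our algorithm, Budgeted SAM (BSAM), assigns each factor an integer *budget* $b_i$. Informally, this is the number of trials of $i$ that a policy can make before our uncertainty about $\theta_i^*$ becomes noticeable. We make no attempt to optimize constants.

### The BSAM Action Model

The input is the trajectories and $\delta\in(0,1)$. Split the trajectories into batches $\mathcal T_1,\mathcal T_2,\mathcal T_3$, each of size $m_0$. Let $B$ be the set of factors that show both outcomes in $\mathcal T_1$, and put

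$$\kappa=\left\lceil\ln\frac{10(|B|+1)}{\delta}\right\rceil,\qquad \bar\kappa=\left\lceil\ln\frac{10(k+1)}{\delta}\right\rceil .$$

The algorithm uses only $\kappa$. Almost surely $|B|\le k$, and hence $\kappa\le\bar\kappa$.

**Budgets.** For $i\notin B$, set $b_i=\lfloor N_i(\mathcal T_1)/(16\kappa)\rfloor$. If $b_i\ge1$, let $\bar x_i\in\{0,1\}$ be the common outcome of its trials in $\mathcal T_1$.

For $i\in B$, let $b_i$ be the largest integer $x\ge1$ such that

$$\sum_{T\in\mathcal T_2}\min\{1,N_i(T)/x\}\ge32\kappa, \tag{1}$$

or 0 if there is none. If $N_i(\mathcal T_3)<16\kappa b_i$, reset $b_i$ to 0. If $b_i\ge1$, let $\bar x_i$ be the mean of the first $16\kappa b_i$ outcomes of $i$ in $\mathcal T_3$.

**Preconditions.** The literal $\ell$ is a precondition of $a$ exactly when $b_{(a,\ell)}=0$.

**Effects.** If $b_i=0$, set $K_i=[0,1]$. Otherwise, let $q_i$ be the point of $[\frac1{2b_i},1-\frac1{2b_i}]$ nearest to $\bar x_i$, and set

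$$\sigma_i=\sqrt{q_i(1-q_i)/b_i},\qquad K_i=[q_i-\sigma_i,\;q_i+\sigma_i]\cap[0,1]. \tag{2}$$

**Theorem 1 (Efficiency).** *If the trajectories contain $\tau$ actions in total, the BSAM model can be computed in $O(m+(\tau\log(\tau+2)+|A|)|F|)$ arithmetic operations.*

*Proof.* One pass lists the outcomes of each factor and its nonzero counts $N_i(T)$. These lists have total size $O(\tau|F|)$. The left side of (1) is monotone in $x$ and $b_i\le\tau$, so binary search finds the budgets. □

### BSAM is Probably Safe

The parameter $\kappa$ is too small for a union bound over all factors, and a factor outside $B$ may well be random. However, many such factors are unlikely to be at risk unless $B$ is large as well. The following proof captures this with a single martingale for each value of $|B|$.

We write $\mathrm{kl}(x\|y)$ for the relative entropy between Bernoulli distributions. We also write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $H^2(P,Q)\le\mathrm{KL}(P\|Q)$.

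**Theorem 2 (Safety).** *Every action permitted by the BSAM model is applicable in the real domain. With probability at least $1-3\delta/10$, we have $\theta_i^*\in K_i$ for all $i$.*

*Proof.* If $\ell$ is a real precondition of $a$, then $(a,\ell)$ is never tried, so its budget is 0. This proves the first claim.

*Factors outside $B$.* Reveal the trials of $\mathcal T_1$ one at a time. After the first trial of $i$, let $\rho_i<1$ be the real probability of the opposite outcome. Define $W_i=1$ before that trial. After $t\ge1$ trials of $i$, define $W_i=(1-\rho_i)^{-(t-1)}$ if all $t$ outcomes agree, and $W_i=0$ otherwise.

Each $W_i$ is a martingale, and a trial changes only one of them. Hence, for any fixed integer $r\ge0$,

$$W=\prod_i\frac{r+W_i}{r+1}$$

is a nonnegative martingale starting at 1. By Fatou's lemma, its final value has expectation at most 1.

Suppose that $|B|=r$ and that $\theta_i^*\notin K_i$ for some $i\notin B$. Since $\sigma_i\ge1/(2b_i)$, the interval $K_i$ contains every probability within $1/b_i$ of $\bar x_i$. Thus $\rho_i>1/b_i$. As $i$ has at least $16\kappa b_i$ agreeing trials, $W_i\ge e^{15\kappa}$.

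In the product $W$, the factors in $B$ together contribute at least $1/e$, and every other factor contributes at least 1. So $W\ge e^{15\kappa-1}/(r+1)$. Applying Markov's inequality for each $r$, the total probability of an error outside $B$ is at most

$$\sum_{r\ge0}e(r+1)\left(\frac{\delta}{10(r+1)}\right)^{15}\le\frac{\delta}{10}.$$

*Factors in $B$.* Condition on $\mathcal T_1$ and $\mathcal T_2$. Fix $i\in B$ whose budget $b$ from (1) is positive, and drop the subscript $i$. We may generate $\mathcal T_3$ by reading the outcomes of this factor from an infinite sequence of independent coin tosses. Unless the budget is reset, $\bar x$ is the mean of the first $16\kappa b$ tosses. By the Chernoff bound, except with probability $2e^{-\kappa}$ this mean satisfies $\mathrm{kl}(\bar x\|\theta^*)\le1/(16b)$.

By symmetry assume $\bar x\le1/2$, so that $q=\max\{\bar x,1/(2b)\}\le1/2$. We have $|\sqrt{\theta^*}-\sqrt{\bar x}|\le1/(4\sqrt b)$, and therefore

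$$|\theta^*-\bar x|\le\frac12\sqrt{\frac{\bar x}{b}}+\frac1{16b}\le\left(\frac12+\frac{\sqrt2}{16}\right)\sqrt{\frac qb}\le\sqrt{\frac q{2b}}\le\sigma .$$

If $q=\bar x$, this gives $\theta^*\in K$. Otherwise $q-\sigma\le0\le\theta^*\le q+\sigma$, with the same conclusion. A union bound over $B$ adds $2|B|e^{-\kappa}\le2\delta/10$ to the failure probability. □

### BSAM is Approximately Complete

We now state our main theorem.

**Theorem 3 (Approximate completeness).** *Let $\epsilon,\delta\in(0,1)$, and suppose BSAM is given $m=3m_0$ trajectories, where*

$$m_0\ge\left(\frac{4000\,p(1-p)\,k}{\epsilon^2}+\frac{18000\,d}{\epsilon}\right)\bar\kappa .$$

*With probability at least $1-\delta$, its model is safe and $\epsilon$-complete. In that event, executing a maximin policy for a problem drawn from $\mathcal D$ succeeds in the real domain with probability at least $p-\epsilon$.*

Define the *cost* of a trajectory, and the part of it due to $B$, by

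$$c(T)=\sum_i\frac{N_i(T)}{b_i},\qquad c_B(T)=\sum_{i\in B}\frac{N_i(T)}{b_i},$$

with $0/0=0$ and $N/0=\infty$ for $N>0$. The cost of an action is known before it is applied. We may therefore *truncate* any policy, stopping it just before the first action that would raise the total cost above 1. A truncated policy obeys the learned preconditions, since violating them has infinite cost.

The proof has two parts. We first show that truncation barely affects the demonstrator. We then show that a policy of small expected cost behaves similarly in all models that the intervals allow. Put

$$\beta=\frac{150\,d\bar\kappa}{m_0},\qquad\beta_B=\frac{100\,k\bar\kappa}{m_0}.$$

**Lemma 1.** *With probability at least $1-\delta/2$, the budgets are such that a fresh trajectory $T$ of the demonstrator satisfies*

$$\mathbb E\min\{1,c(T)\}\le\beta,\qquad\mathbb E\min\{1,c_B(T)\}\le\beta_B .$$

*Proof.* For integers $x\ge0$, let $\phi_i(x)=m_0\mathbb E\min\{1,N_i(T)/x\}$. By subadditivity, it suffices to bound the sums of $\phi_i(b_i)$ over all factors and over $B$.

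The function $\phi_i$ is nonincreasing, tends to 0, and satisfies $\phi_i(x)\le2\phi_i(x+1)$. For $y>0$, let $x_i(y)$ be the largest $x\ge1$ with $\phi_i(x)\ge y$, or 0 if there is none. Then

$$\phi_i(x)\le2y\quad\text{for all }x\ge x_i(y). \tag{3}$$

We use two Chernoff bounds for a sum of independent $[0,1]$-valued variables with mean $\mu$. If $\mu\ge24j$, the sum is below $2\mu/3$ with probability at most $e^{-j}$. If $\mu\le24j$, it reaches $32j$ with probability at most $e^{-j}$. Applying the first to $\sum_T\min\{1,N_i(T)/x_i(24j)\}$ shows that each batch $\mathcal T$ satisfies

$$\Pr[N_i(\mathcal T)<16j\,x_i(24j)]\le e^{-j}. \tag{4}$$

This is trivial when $x_i(24j)=0$.

*Factors in $B$.* Condition on $\mathcal T_1$. Apply the two Chernoff bounds to the sum in (1), at $x_i(48\kappa)$ and at $x_i(24\kappa)+1$ respectively. Except with probability $2e^{-\kappa}$, the budget chosen in (1) lies between $x_i(48\kappa)$ and $x_i(24\kappa)$. By (4), except with a further probability $e^{-\kappa}$, it is not reset. So by (3), $\phi_i(b_i)\le96\kappa$ for all $i\in B$, except with probability $3|B|e^{-\kappa}\le3\delta/10$. This proves the bound for $c_B$.

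*Factors outside $B$.* For every factor, define $b_i'=\lfloor N_i(\mathcal T_1)/(16\bar\kappa)\rfloor$ and $Y_i=\phi_i(b_i')/48$. By (3) and (4), $\Pr[Y_i>j]\le e^{-j}$ for each integer $j\ge\bar\kappa$. Hence $\mathbb E(Y_i-\bar\kappa)_+\le2e^{-\bar\kappa}$. By Markov's inequality, $\sum_i(Y_i-\bar\kappa)_+\le d$ except with probability $2e^{-\bar\kappa}\le2\delta/10$.

For $i\notin B$ we have $b_i\ge b_i'$. Combining the two cases gives $\sum_i\phi_i(b_i)\le96d\bar\kappa+48d\le m_0\beta$. □

For the second part, fix the learned model and consider only factors with $b_i\ge1$. Write the points of $K_i$ as $q_i+u_i\sigma_i$, where $u_i$ ranges over an interval $U_i\subseteq[-1,1]$ containing 0. Let $U=\prod_iU_i$. It is convenient to let the probabilities change during an execution.

**Definition 2.** *An* agent *draws a problem and executes a truncated policy for it. A* weight *$v$ assigns to each trial $j$ a number $v_j\in[-1,1]$, determined by the problem and the history preceding the trial's outcome. An* environment *is a weight $u$ such that $u_j\in U_i$ whenever $j$ is a trial of $i$. In this environment, that trial has outcome 1 with probability $q_i+u_j\sigma_i$.*

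Every vector in $U$ defines an environment. If the model is safe, the real domain is one of these, and we call it $u^*$. We extend the demonstrator to histories that are impossible in the real domain by letting it stop.

For a fixed agent, let $P_u$ be the law of $(\Pi,T)$ in environment $u$, with expectation $\mathbb E_u$. Put $C_u=\mathbb E_uc$ and $C_u^B=\mathbb E_uc_B$. An agent makes at most $\max_ib_i$ trials, so all sums below are finite.

For a trial $j$ of factor $i$ with outcome $X_j$, and for a weight $v$, define

$$\gamma_j=\frac1{b_i},\qquad Z_j=\frac{X_j-q_i}{b_i\sigma_i},\qquad S[v]=\sum_jv_jZ_j .$$

Then $\sum_j\gamma_j=c\le1$. The likelihood ratio of the outcome in environment $u$, relative to environment 0, is exactly $1+u_jZ_j$. The choice of $q_i$ ensures that $|Z_j|\le\sqrt2$. Conditionally on the past, we obtain

$$\mathbb E_0Z_j=0,\quad\mathbb E_0Z_j^2=\gamma_j,\quad\mathbb E_uZ_j=u_j\gamma_j,\quad\mathbb E_uZ_j^2\le\tfrac52\gamma_j. \tag{5}$$

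In particular, $\mathbb E_0S[v]=0$ and $\mathbb E_0S[v]^2\le C_0$. The next lemma says that expectations are linear in the environment, up to an error of the order of the expected cost.

**Lemma 2.** *For any agent, environment $u$, and function $R(\Pi,T)\in[0,1]$,*

$$\big|\mathbb E_uR-\mathbb E_0R-\mathbb E_0[R\,S[u]]\big|\le4C_0. \tag{6}$$

*Moreover, $H^2(P_u,P_0)\le C_u$, $\;C_0\le4C_u$, and $C_u\le6C_0$.*

*Proof.* Let $y_j=u_jZ_j\ge-1$. The likelihood ratio $P_u/P_0$ is $\Lambda=\prod_j(1+y_j)$. Let $\Delta=1+S[u]-\Lambda$. We claim that

$$\Delta\le3\sum_jy_j^2+S[u]^2 .$$

If every $y_j\ge-2/3$, this follows from $\Lambda\ge1+\ln\Lambda$ and the inequality $\ln(1+y)\ge y-y^2$, which is valid for $y\ge-2/3$. Otherwise $3\sum_jy_j^2>4/3$, while $\Delta\le1+S[u]\le5/4+S[u]^2$. This proves the claim.

It follows that $\mathbb E_0\Delta_+\le4C_0$. Since $\mathbb E_0\Delta=0$, the negative part of $\Delta$ has the same expectation as the positive part. Thus $|\mathbb E_0[R\Delta]|\le4C_0$, which is (6).

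Next, by (5),

$$H^2(P_u,P_0)\le\mathbb E_u\ln\Lambda\le\mathbb E_u\sum_jy_j=\mathbb E_u\sum_ju_j^2\gamma_j\le C_u .$$

As $c\le1$, the triangle inequality for the vectors $\sqrt{cP_0}$ and $\sqrt{cP_u}$ gives $\sqrt{C_0}\le\sqrt{C_u}+H(P_u,P_0)\le2\sqrt{C_u}$.

Finally, $|\mathbb E_0[c\,S[u]]|\le C_0$ by Cauchy–Schwarz. So (6) with $R=c$ gives $C_u\le6C_0$. □

The linear term may be evaluated in any environment. This will later allow us to estimate it from real trajectories.

**Lemma 3.** *For any agent, environments $u,u',w$, weight $v$, and function $R(\Pi,T)\in[0,1]$,*

$$\mathbb E_w\cosh(S[v]/4)\le1+\tfrac54C_w, \tag{7}$$

$$\big|\mathbb E_uR-\mathbb E_{u'}R-\mathbb E_w[R\,(S[u]-S[u'])]\big|\le50C_w. \tag{8}$$

*Proof.* We have $e^y\le1+y+y^2$ for $|y|\le1$. So by (5), the conditional expectation of $e^{v_jZ_j/2}$ in $w$ is at most $e^{5\gamma_j/4}$. Hence $\mathbb E_we^{S[v]/2-5c/4}\le1$. By Cauchy–Schwarz, and since $e^{5c/4}\le1+\frac52c$ on $[0,1]$,

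$$\mathbb E_we^{S[v]/4}\le\big(\mathbb E_we^{5c/4}\big)^{1/2}\le1+\tfrac54C_w .$$

Averaging this bound for $v$ and $-v$ proves (7). It also shows that $\mathbb E_wS[v]^2\le40C_w$.

Now take $v=(u-u')/2$. Two applications of (6) give

$$\big|\mathbb E_uR-\mathbb E_{u'}R-2\mathbb E_0[R\,S[v]]\big|\le8C_0\le32C_w .$$

Factor $P_w-P_0=(\sqrt{P_w}-\sqrt{P_0})(\sqrt{P_w}+\sqrt{P_0})$. By Cauchy–Schwarz and Lemma 2,

$$\big|\mathbb E_w[R\,S[v]]-\mathbb E_0[R\,S[v]]\big|\le H(P_w,P_0)\big(\sqrt{40C_w}+\sqrt{C_0}\big)\le9C_w .$$

Together, these bounds give (8). □

Only the factors in $B$ can make the linear term much larger than the expected cost.

**Lemma 4.** *For any agent, environments $u,w$, and function $R(\Pi,T)\in[0,1]$,*

$$|\mathbb E_uR-\mathbb E_wR|\le\sqrt{10\operatorname{Var}_w(R)\,C_w^B}+55C_w .$$

*Proof.* Let $v=(u-w)/2$, and let $Q$ be the sum of $v_j(Z_j-w_j\gamma_j)$ over trials of factors in $B$. By (5), $Q$ is a sum of martingale differences in $w$, and $\mathbb E_wQ^2\le\frac52C_w^B$. Therefore

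$$|\mathbb E_w[RQ]|\le\sqrt{\tfrac52\operatorname{Var}_w(R)\,C_w^B}.$$

For a trial $j$ of $i\notin B$, either $q_i$ or $1-q_i$ equals $1/(2b_i)$. Conditionally on the past, $\mathbb E_0|Z_j|=2\sigma_i\le\sqrt2\gamma_j$, and so

$$\mathbb E_w|Z_j|\le\mathbb E_0|Z_j|+\mathbb E_0Z_j^2\le\tfrac52\gamma_j .$$

A trial of a factor in $B$ contributes at most $\gamma_j$ to $|S[v]-Q|$. Thus $\mathbb E_w|S[v]-Q|\le\frac52C_w$. The lemma now follows from (8) with $u'=w$, since $S[u]-S[w]=2S[v]$. □

We can now combine the two parts.

*Proof of Theorem 3.* The conclusions of Theorem 2 and Lemma 1 hold together with probability at least $1-4\delta/5$. Assume that they do.

Take the truncated demonstrator as the agent, and let $R$ indicate success. Lemma 1 gives $C_{u^*}\le\beta$ and $C_{u^*}^B\le\beta_B\le\beta$. Truncation changes a real trajectory only if its cost exceeds 1, which has probability at most $\beta$. Hence $p-\beta\le\mathbb E_{u^*}R\le p$, and $\operatorname{Var}_{u^*}(R)\le p(1-p)+\beta$. By Lemma 4, every environment $u$ satisfies

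$$\mathbb E_uR\ge p-\sqrt{10\,p(1-p)\beta_B}-60\beta\ge p-\epsilon. \tag{9}$$

It remains to pass to stationary policies. For each problem, consider the game in which one player chooses permitted actions or stops, and the other chooses an endpoint of $K_i$ before each trial of $i$. Interior points of $K_i$ correspond to randomized choices. In a finite turn-based stochastic reachability game, the maximizing player has a deterministic memoryless strategy that is optimal among all strategies (Liggett and Lippman 1969; Condon 1992).

So for each problem, some stationary policy guarantees at least as much as the truncated demonstrator does against its worst environment. Environments may depend on the problem, so by (9) these guarantees average to at least $p-\epsilon$. They hold in particular for each fixed $\theta\in\prod_iK_i$, which proves $\epsilon$-completeness. The last claim of the theorem follows because $\theta^*\in\prod_iK_i$. □

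## BSAM with PPDDL Planners

The square root in (9) comes from the linear term of Lemma 2, and a worst-case guarantee has to pay for it. If we only want to do as well as the demonstrator in the real domain, then just the *difference* between two linear terms matters: the planner's and the demonstrator's. We now tune ordinary PPDDL models so as to control this difference.

For $u\in U$, let $M_u$ have the BSAM preconditions and the probabilities $q_i+u_i\sigma_i$. Fix a planner that, given $M_u$ and a problem, returns a policy maximizing

$$\Pr[\text{success}]-71\,\mathbb E[c(T)] \tag{10}$$

in $M_u$. This is a stochastic shortest path problem with positive action costs and a unit penalty for giving up, so it has a stationary optimal policy (Bertsekas and Tsitsiklis 1991). It can be written in PPDDL using conditional rewards.

Let $\mathbf S(T)$ be the vector whose $i$th entry sums $Z_j$ over the trials of $i$. Thus $S[u]=\langle u,\mathbf S\rangle$ for $u\in U$. Let $R(T)$ indicate success, and put $\eta=1/16$. The tuning procedure uses a fourth batch of $m_0$ trajectories, together with their problems $\Pi_1,\dots,\Pi_{m_0}$. For $t=1,\dots,m_0$, it does the following.

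1. Let $\mu_t$ be the distribution on the vertices of $U$ with $\mu_t(w)\propto\exp(-\eta\sum_{t'<t}\langle w,\xi_{t'}\rangle)$. Let $u^t$ be its mean.
2. Call the planner on $M_{u^t}$ and $\Pi_t$. Simulate the truncation of its policy in $M_{u^t}$, obtaining $T_t'$.
3. Let $T_t$ be the truncation of the $t$th example, and set $\xi_t=R(T_t')\mathbf S(T_t')-R(T_t)\mathbf S(T_t)$.

To solve a new problem, choose $t$ uniformly at random and execute the planner's policy for $M_{u^t}$.

Each $\mu_t$ is a product distribution, so its mean can be maintained in $O(d)$ operations per round. Each simulation has at most $\max_ib_i\le\tau$ trials. The procedure therefore takes polynomially many operations and $m_0$ planner calls. It never acts in the real domain during learning.

**Theorem 4 (Approximate completeness with a planner).** *Let $\epsilon,\delta\in(0,1)$ and $m_0\ge3\cdot10^5\,d\bar\kappa/\epsilon$. The policies above use only applicable actions. With probability at least $1-\delta$ over the $4m_0$ examples and the simulations, they succeed in the real domain with probability at least $p-\epsilon$. The latter probability is over the new problem, the choice of $t$, and the execution.*

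*Proof.* Applicability follows from Theorem 2. Condition on the first three batches, and assume the conclusions of Theorem 2 and Lemma 1. Let $p_t$ be the real success probability of planning with $M_{u^t}$ on a fresh problem. It is determined by the rounds before $t$. Define

$$\Phi_t=\mathbb E_{w\sim\mu_t}\exp(-\eta\langle w-u^*,\xi_t\rangle).$$

The product of the $\Phi_t$ telescopes to the average of $\exp(-\eta\langle w-u^*,\sum_t\xi_t\rangle)$ over the vertices $w$ of $U$. Since $u^*\in U$, some vertex has a nonnegative exponent. Hence

$$\prod_t\Phi_t\ge2^{-d}. \tag{11}$$

We next bound the expectation of $\Phi_t$ given the earlier rounds, by comparing two agents. Let $V(u)$ be the success probability of the truncated demonstrator in environment $u$. Let $V'(u)$ be that of the agent that draws a problem from $\mathcal D$ and runs the truncation of the planner's policy for $M_{u^t}$. Let $C'$ be the expected cost of this second agent in $u^t$. Then $V(u^*)\ge p-\beta$ and $V'(u^*)\le p_t$.

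The trajectory $T_t$ is generated by the first agent in $u^*$, and $T_t'$ by the second agent in $u^t$. Applying (8) to each agent, in the environment that generates its trajectory, gives

$$\langle u^t-u^*,\mathbb E\xi_t\rangle\ge\big(V'(u^t)-V'(u^*)\big)-\big(V(u^t)-V(u^*)\big)-50(C'+\beta). \tag{12}$$

Truncating the planner's policy does not increase its cost. By Markov's inequality, it lowers the success probability by at most the original expected cost. So $V'(u^t)-70C'$ is at least the optimum of (10), averaged over problems. The truncated demonstrator is feasible for (10), and by Lemma 2 its expected cost in $u^t$ is at most $24\beta$. Therefore

$$V'(u^t)-70C'\ge V(u^t)-1704\beta. \tag{13}$$

Now fix a vertex $w$, and put $v=(w-u^*)/2$ and $x=-\eta\langle w-u^*,\xi_t\rangle$. By convexity,

$$2\cosh x\le\cosh\frac{\langle v,\mathbf S(T_t')\rangle}{4}+\cosh\frac{\langle v,\mathbf S(T_t)\rangle}{4}.$$

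Since $e^x\le1+x+2(\cosh x-1)$, inequality (7) gives $\mathbb Ee^x\le1+\mathbb Ex+\frac54(C'+\beta)$. Averaging over $w\sim\mu_t$, and then using (12) and (13), we obtain

$$\begin{aligned}
\mathbb E\Phi_t&\le1-\eta\big(\langle u^t-u^*,\mathbb E\xi_t\rangle-20(C'+\beta)\big)\\
&\le1-\eta(p-p_t-1775\beta)\;\le\; e^{-\eta(p-p_t-1775\beta)}.
\end{aligned}$$

Thus $\prod_t\Phi_te^{\eta(p-p_t-1775\beta)}$ has expectation at most 1, and it exceeds $e^{\bar\kappa}$ with probability at most $\delta/10$. When it does not, (11) yields

$$p-\frac1{m_0}\sum_tp_t\le1775\beta+\frac{16(d\ln2+\bar\kappa)}{m_0}\le1776\beta\le\epsilon .$$

The total failure probability is at most $4\delta/5+\delta/10$. □

Unlike Theorem 3, this result does not certify a success probability for each individual problem.

## BSAM is Sample-Optimal

In this section we assume $2\le|A|\le2^{|F|/2}$, so that a state can encode the index of an action. We first show that Theorem 3 is tight.

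**Theorem 5 (Optimality for interval models).** *Let $1\le k\le d$, $\delta\le1/16$, and $16\epsilon\le\nu\le1/4$. Suppose a learner outputs a safe and $\epsilon$-complete PPDDL-IP model with probability at least $1-\delta$, whenever there are at most $k$ random factors and $p(1-p)\le\nu$. Then*

$$m=\Omega\left(\left(\frac{\nu k}{\epsilon^2}+\frac d\epsilon\right)\log\frac k\delta\right).$$

*This holds even if the learner knows these parameters and sees the training goals, and all trajectories have length one.*

We use the following family of domains. There are $\lfloor|A|/2\rfloor$ pairs of actions $(a_h^0,a_h^1)$, and any leftover action has no effects. There are $\lfloor|F|/2\rfloor$ *target* fluents and a fluent $\mathit{ready}$. The remaining fluents encode an address. The actions of pair $h$ require $\mathit{ready}$ and address $h$, and they make $\mathit{ready}$ false. Their only other possible effects are to make targets true.

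A *cell* is a pair $i=(h,f)$, where $f$ is a target. In its start state the address is $h$, $\mathit{ready}$ holds, and $f$ is the only false target. Let $\theta_i^y$ be the probability of the factor $(a_h^y,f)$. There are $n_0\ge d/18$ cells, and a trajectory from one cell tries no random factor of another.

**Lemma 5.** *Let $n\le n_0$, $1\le r\le\lceil n/2\rceil$, and $\delta\le1/16$. Let $\theta_-$ and $\theta_+=\theta_-+8\epsilon$ lie in $(0,1]$. For a subset $z$ of the first $n$ cells, set $\theta_i^0=\theta_-$ on $z$ and $\theta_i^0=\theta_+$ on the rest of these cells. Set all other target probabilities to 0. The demonstrator draws one of the $n$ cells $(h,f)$ uniformly, has goal $f$, and applies $a_h^0$.*

*If a learner is safe and $\epsilon$-complete with probability at least $1-\delta$ whenever $|z|\in\{r-1,r\}$, then*

$$\frac mn\,\mathrm{kl}(\theta_+\|\theta_-)\ge\frac12\ln\frac r{4\delta}.$$

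*Proof.* Let $\underline\theta_i$ be the lower endpoint of the learned interval for $\theta_i^0$, and let $J=\{i\le n:\underline\theta_i>\theta_-\}$. A safe model has $J\cap z=\emptyset$. It also contains the real model with $\theta_i^0$ lowered to $\underline\theta_i$, so its maximin success probability in cell $i$ is at most $\underline\theta_i$.

If the model is also $\epsilon$-complete, then the nonnegative numbers $\theta_i^0-\underline\theta_i$, for $i\le n$, sum to at most $n\epsilon$. Hence at most $n/8$ of these cells lie outside $J\cup z$.

Choose $z$ of size $r-1$ uniformly, and then choose a uniform cell $i\le n$ outside $z$. Consider the event

$$E_{z,i}=\{J\cap(z\cup\{i\})=\{i\}\}.$$

There are at least $n/2$ choices of $i$. So when the data come from $z$, the average probability $\alpha$ of this event is at least $\frac34(1-\delta)\ge\frac12$.

Now let the data come from $z'=z\cup\{i\}$. For a fixed $z'$, the $r$ events $E_{z'\setminus\{i\},i}$ with $i\in z'$ are disjoint, and each implies that the model is unsafe. So the average probability $\alpha'$ of the event is at most $\delta/r$.

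For each pair $(z,i)$, the relative entropy between the two data distributions is $(m/n)\,\mathrm{kl}(\theta_+\|\theta_-)$. By data processing and convexity, this is at least

$$\mathrm{kl}(\alpha\|\alpha')\ge\alpha\ln(1/\alpha')-\ln2\ge\frac12\ln\frac r{4\delta}.\qquad\square$$

*Proof of Theorem 5.* We apply Lemma 5 twice. First take $n=\min\{k,n_0\}\ge k/18$, $r=\lceil n/2\rceil$, and $\theta_-=\nu/2$. There are $n\le k$ random factors, and $p\le\theta_+\le\nu$. Moreover,

$$\mathrm{kl}(\theta_+\|\theta_-)\le\frac{64\epsilon^2}{\theta_-(1-\theta_-)}\le\frac{256\epsilon^2}{\nu}.$$

Next take $n=n_0$, $r=\min\{k,\lceil n_0/2\rceil\}$, and $\theta_+=1$. There are at most $r\le k$ random factors, and $1-p\le8\epsilon\le\nu$. Here $\mathrm{kl}(\theta_+\|\theta_-)=-\ln(1-8\epsilon)\le16\epsilon$.

In both cases $r/(4\delta)\ge\max\{4,k/(144\delta)\}$, so $\ln(r/(4\delta))=\Omega(\log(k/\delta))$. The two cases give the two terms of the bound. □

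The same domains show that Theorem 4 is optimal up to the factor $\bar\kappa$, and that it needs the training goals.

**Theorem 6 (Lower bounds for arbitrary learners).** *Let $\epsilon,\delta\le1/16$. Suppose that for every domain and demonstrator, with probability at least $1-\delta$, a learner's policies have real success probability at least $p-\epsilon$. Then $m=\Omega(d/\epsilon)$. If the learner does not see the training goals, then $m=\Omega(d/\epsilon^2)$.*

*Proof.* We use Assouad's hypercube argument. Draw $z\in\{0,1\}^{n_0}$ uniformly, and consider two instances, in each of which the demonstrator acts optimally.

In the first, $\theta_i^{z_i}=1$ and $\theta_i^{1-z_i}=0$. With probability $8\epsilon$, the problem is a uniform cell $(h,f)$ with goal $f$. Otherwise it is a fixed problem with an empty goal, and the demonstrator stops at once.

In the second, $\theta_i^{z_i}=\frac12+4\epsilon$ and $\theta_i^{1-z_i}=\frac12-4\epsilon$. The problem is a uniform cell $(h,f)$, whose goal is $\{\neg\mathit{ready},f\}$ or $\{\neg\mathit{ready},\neg f\}$ with equal probability.

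Let $\mathit{err}$ be the probability that the learned policy fails to apply the optimal action, given that the problem comes from a cell. In both instances its success probability is at most $p-8\epsilon\cdot\mathit{err}$. Hence $\mathbb E[\mathit{err}]\le1/8+\delta\le1/4$.

On the other hand, choosing an action in cell $i$ amounts to guessing $z_i$. So $\mathbb E[\mathit{err}]\ge(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the largest total variation distance between the data distributions for two vectors $z$ that differ in one coordinate. It follows that $\mathrm{TV}\ge1/2$.

In the first instance, the two data sets can be coupled to agree unless the differing cell is drawn. Thus $\mathrm{TV}\le8\epsilon m/n_0$, and $m\ge n_0/(16\epsilon)$.

In the second instance, when goals are hidden, the observed action is uniform within its pair regardless of $z$. The relative entropy between the two data distributions is therefore

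$$\frac m{n_0}\,\mathrm{kl}\big(\tfrac12+4\epsilon\,\big\|\,\tfrac12-4\epsilon\big)\le\frac{342\,\epsilon^2m}{n_0}.$$

By Pinsker's inequality this is at least $1/2$, so $m\ge n_0/(684\epsilon^2)$. □

## Related Work

Safe action model learning began with deterministic domains (Stern and Juba 2017; Juba, Le, and Stern 2021). Mordoch et al. (2024) proved upper and lower bounds for deterministic conditional effects. Our problem and the PPDDL-IP representation are those of Juba and Stern (2022), and our Theorem 3 strengthens their Theorem 3. Deng and Juba (2026) learn correlated effects whose distributions have small support. That class is incomparable to ours, since independent effects can have exponentially large support. Confidence sets for factored models are also used in robust planning (Schnitzer, Abate, and Parker 2025).

The closest general result we know is due to Wang et al. (2024), building on Uehara and Sun (2022). For a finite model class $\mathcal P$, they obtain an offline error of order $\sqrt{C\cdot\mathrm{Var}\cdot\log(|\mathcal P|/\delta)/m}+C\log(|\mathcal P|/\delta)/m$. Here $C$ measures coverage and $\mathrm{Var}$ is the variance of the comparator's return. Dependence on the variance is thus already present in their work. They treat continuous classes by bracketing, which for our class replaces $\log|\mathcal P|$ by $|A||F|$ times a logarithm involving the horizon. Theorem 3 removes that logarithm, adapts to $k$, and uses only a product of intervals.

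Several of our tools come from this literature. Hellinger distance is used to avoid summing errors over time by Wang et al. (2024) and by Foster, Block, and Misra (2024). Using one batch to fix how many samples are read from another follows the subsampling of Li et al. (2024). Bounds with no horizon dependence are known for online tabular RL (Li, Wang, and Yang 2021; Zhou et al. 2026), but they grow at least polynomially with the number of states, which here is $2^{|F|}$.

Our tuning procedure uses exponential weights (Freund and Schapire 1997) in the manner of apprenticeship learning (Syed and Schapire 2007), and in particular of the one-pass method of Joshi et al. (2025). Those methods tune an unknown reward, and the $1/\epsilon$ rate of Joshi et al. requires a nearly optimal demonstrator. We tune the transition probabilities, using likelihood-ratio gradients (Williams 1992) as features. Comparing two policies in a common adversarial model is the idea behind robust baseline regret and relative pessimism (Petrik, Chow, and Ghavamzadeh 2016; Xie et al. 2022). Rajaraman et al. (2020) obtain expected error of order nearly $1/m$ for imitating a stochastic expert, with polynomial dependence on the horizon and the number of states.

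## Conclusion and Future Work

We have determined, up to a constant, the number of trajectories needed to learn safe and approximately complete interval models with independent effects. The length of the trajectories plays no role, and only the truly random effects contribute to the $\epsilon^{-2}$ term. With the training goals and a planner, matching the demonstrator in the real domain takes only a logarithmic factor more data than deterministic domains require.

Two questions remain open. Can the factor $\bar\kappa$ in Theorem 4 be removed, leaving $O((d+\log(1/\delta))/\epsilon)$ trajectories? And can similar bounds be obtained for correlated effects? Our proofs rely on observing the outcome of every trial, which fails when different effects can lead to the same next state.
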